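# Bayesian inference of epidemics is local on almost every sparse network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inference of an epidemic from partial observations on a known network of bounded degree, with known parameters and a fixed time horizon. We prove that, outside a superexponentially small set of graphs, the log-likelihood per node is asymptotically determined by the local statistics of the network. The graph need not come from an ensemble, and seeds, rates, contact times and tests may depend on it arbitrarily. The limit is the largest Bethe log-likelihood of a Belief Propagation (BP) fixed point. If a fraction ε of the nodes report their histories, then for all but countably many ε the exact posterior marginals are asymptotically those of an approximate BP solution that is a local function of the true history. In that setting, BP started from the prior is exact if and only if it attains the true log-likelihood. We also show that BP can fail to be exact for the SI model on regular graphs of large degree.

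---

Altarelli, Braunstein, Dall'Asta, Lage-Castellanos and Zecchina [1] derived BP equations for the posterior of an epidemic and used the Bethe free energy as its log-likelihood. Their method is exact on trees. They found it accurate on networks with cycles, including real ones with heterogeneous, correlated contacts. BP only sees the local structure of such a network. This raises the question of whether anything else matters: can communities, bipartiteness, or a testing plan adapted to the topology change what the data reveal, while leaving all local statistics the same?

For random graphs, the optimality of BP in epidemic inference has been studied numerically [2] and by the cavity method [3], and evidence of an instability has been reported [4]. Rigorous results exist for related planted models. They give a variational formula under a convexity hypothesis [5], exactness from uniqueness of the fixed point [6], and a representation by some fixed point if the limit exists [7]. The closest locality statement is that spatially coupled and uncoupled code ensembles have the same entropy [8]. These results all concern specified ensembles.

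Here we prove that on almost every sparse graph nothing but the local structure matters. The result holds for individual graphs and all parameters at once, and needs neither convexity nor uniqueness.

***Epidemic models on networks.*** Fix a maximum degree Δ, a horizon $T$ and finite alphabets. Node $i$ sends each neighbor $j$ a signal $\sigma_{i\to j}\in\Sigma^T$, and we put $q=|\Sigma|^T$. A *rule* maps the incoming signals of a node to its outgoing signals, a private history $u_i$ and an observation $y_i$. It is causal: the first $t$ outgoing letters depend only on the first $t-1$ incoming ones. Each node draws its rule independently from a law $\theta_i$. A *network* is a graph together with the laws $\theta_i$ and an ordering of the neighbors (ports) of each node.

For the SIR model, $\sigma_{i\to j}$ lists the steps at which $i$ makes an infectious contact with $j$. This covers arbitrary $\gamma_i$, $\lambda_{ij}(t)$ and $\mu_i$, and noisy or missing tests at any times. SEIR and SIS dynamics are covered too.

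Let $a_{ij}=(\sigma_{i\to j},\sigma_{j\to i})$ be the label of an edge. Let $X_i=(u_i,y_i,(a_{ij})_{j\in\partial i})$, and let $Y=(y_i)$ be the data. By causality, $X_i$ depends only on the rules within distance $T$, and

$$\mathbb P(X=x)=\prod_i w_i(x_i).\tag{1}$$

Here $w_i(x_i)$ is the probability that the rule of $i$ maps the incoming signals in $x_i$ to the other entries of $x_i$.

A *blank* node ignores its input and produces uniformly random output. A *sensor* reports its whole state $X_i$. We write $\theta^\varepsilon$, with data $Y^\varepsilon$, for the network in which each node independently becomes a sensor with probability ε.

***Belief Propagation and its fixed points.*** Up to a regrouping of factors, the equations of [1] are $m_{i\to j}\propto B^{y_i}_{i\to j}(m)$, where

$$B^{y}_{i\to j}(m)(a)=\sum_{x_i:\ y_i=y,\ a_{ij}=a}w_i(x_i)\prod_{k\in\partial i\setminus j}m_{k\to i}(a_{ki}).\tag{2}$$

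The *belief* at $i$ is proportional to $w_i(x_i)\prod_{k\in\partial i}m_{k\to i}(a_{ki})$ on the states compatible with $y_i$. The prior message $\nu_{i\to j}$ is the law of $a_{ij}$ when $j$ is made blank.

A *message law* $\pi_{i\to j}$ is a probability measure on messages with mean $\nu_{i\to j}$. It acts as a noisy channel: given $a_{ij}=a$, a message is drawn from $m(a)\pi_{i\to j}(dm)/\nu_{i\to j}(a)$. We write $\pi\preceq\rho$ if $\int\varphi\,d\pi\le\int\varphi\,d\rho$ for all continuous convex $\varphi$. Equivalently [9], a π-message can be produced by randomly degrading a ρ-message.

BP acts on message laws by the cavity map

$$\int\varphi\,d(\mathcal T\pi)_{i\to j}=q^{|\partial i|-2}\sum_y\int|B^y|\,\varphi\Big(\frac{B^y}{|B^y|}\Big)\prod_{k\in\partial i\setminus j}\pi_{k\to i}(dm_{k\to i}),\tag{3}$$

where $|\cdot|$ is the total mass.

Networks *converge locally* if the laws of the balls around a uniform node converge weakly. The limit, with root $o$, is unimodular, that is, it obeys the mass transport principle [10]. On a limit tree, a *fixed point* is a family of message laws with $\mathcal T\pi=\pi$. It may use extra randomness, provided that the tree marked with π is unimodular. Its Bethe log-likelihood is

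$$L(\theta,\pi)=\mathbb E\Big[\log z_o-\tfrac12\sum_{j\in\partial o}\log z_{oj}\Big].\tag{4}$$

Here $z_o$ normalizes the belief at $o$, $z_{oj}=\sum_a m_{o\to j}(a)m_{j\to o}(a)$, and the messages are drawn independently given $X$.

***Exceptional graphs.*** The *weight* of a set of graphs on $\{1,\dots,N\}$ is $\sum_G N^{-|E(G)|}$. A family of graphs is *negligible* if, for every $c$, its weight is below $e^{-cN}$ for large $N$.

A random graph with $\mathbb P(G)\le K^N N^{-|E(G)|}$ lies in a negligible family with superexponentially small probability. This applies to uniform graphs with given bounded degrees, and to their bipartite and block-structured versions. It still applies after conditioning on any event of probability $e^{-O(N)}$.

***Locality of the likelihood.***

**Theorem 1.** *For every Δ there is a negligible family of graphs, called exceptional, with the following property. Fix $T$ and the alphabets. Let networks with $N\to\infty$ nodes, degrees at most Δ and non-exceptional graphs converge locally. Then the limit is a tree, and in mean square*

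$$\frac1N\log\mathbb P(Y)\longrightarrow\max_{\pi=\mathcal T\pi}L(\theta,\pi).$$

The exceptional family does not depend on θ, so the parameters can be chosen after inspecting the whole graph. By compactness, two large non-exceptional networks with close local statistics have close log-likelihoods per node. On a regular tree where all nodes have the same symmetric rule law, the maximum is attained by a single message law, which solves the replica-symmetric cavity equation.

***Posterior marginals.*** Let $b_i$ be the exact posterior of $X_i$. Let $b_i^k$ be the belief after $k$ parallel BP iterations started from ν. We call BP *asymptotically exact* if

$$\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N\sum_i\mathbb E\|b_i^k-b_i\|_1=0 .$$

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold for $\theta^\varepsilon$, for all $\varepsilon\in(0,1)$ outside a countable set that depends only on the local limit.*

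*(a) Among the maximizing fixed points there is a greatest one, $\pi^\star$, and it is a function of the tree. At a uniform node, $(X_i,b_i)$ converges in law to $X_o$ together with its belief under $\pi^\star$.*

*(b) For every $\eta>0$ there is $r$ such that, for large $N$, there are messages with the following properties. Each is a function of the true history and the data within distance $r$. The expected $\ell^1$ violation of the BP equations and the expected $\ell^1$ distance of the beliefs from the $b_i$ are below η on average over the nodes.*

*(c) The message laws of BP started from ν increase to the least fixed point $\pi^-$. BP is asymptotically exact if and only if $\pi^-$ is a maximizer.*

***Failure of the iteration.*** The marginals are local functions of the true history, but need not be local functions of the data. The next result adapts a gap known in group testing [11].

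**Theorem 3.** *Let $d$ be large, and let the graphs converge locally to the $d$-regular tree. Take the SI model with $\lambda=1$, one time step and $(1-\gamma)^d=1/2$. Each node is tested with probability $s$, and a test reports its states at times 0 and 1. Then BP is not asymptotically exact for a set of $s$ of positive measure.*

***Method of proof.*** On a non-exceptional graph, the true cavity marginals nearly solve (3). This bounds the likelihood from above (Appendix C). Conversely, after adding a few sensors, every fixed point can be realized as a function of the true history, and counting gives a lower bound (Appendix D). The best fixed point could still depend on nonlocal features of the graph. We exclude this by realizing two maximizers on one graph and showing that the data nearly determine both (Appendix E).

Several tools are borrowed: pinning [12], its use to derive BP equations [13], the $f$-invariant and star–edge entropy counting [14,15], monotonicity of the Bethe potential [16], and the two-copy test for endogeny [17].

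***Conclusions.*** On almost every bounded-degree network, the information in a finite-horizon epidemic is a local quantity, given by the best BP fixed point. The results are per node and assume the true parameters. They do not address the identity of a single seed, or the convergence of BP at fixed $N$.

We do not know whether exceptional graphs can be allowed when they are locally tree-like. For linear rules, that would imply that the normalized rank of every locally tree-like sparse matrix over a finite field is determined by its local limit.

## Appendix A: Fixed points

Entropies on a tree are computed with the tree and its marks held fixed, and $\mathbb E$ then averages over the tree. Constants $C$ depend only on Δ, $T$ and the alphabets.

Summing (1) over the branches that hang from a finite subtree Λ gives

$$\mathbb P(X_\Lambda=x)=\prod_{i\in\Lambda}w_i(x_i)\prod_{k\to i\text{ entering }\Lambda}q\,\nu_{k\to i}(a_{ki}).\tag{A1}$$

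If independent messages are drawn on the entering edges, each factor $\nu(a)$ becomes $m(a)\pi(dm)$. Hence BP inside Λ computes exact posteriors, and $(\mathcal T\pi)_{i\to j}$ is the law of the posterior of $a_{ij}$ when $j$ is blank. In particular $\mathcal T$ preserves ⪯. Define

$$S(\theta,\pi)=\mathbb E\,H(X_o\mid y_o,(m_{k\to o})_k),\qquad \Phi(\theta,\pi)=S(\theta,\pi)-\tfrac12\,\mathbb E\sum_{j\in\partial o}H(a_{oj}\mid m_{o\to j},m_{j\to o}).$$

On expanding the entropies, the terms $\log m(a)$ cancel by mass transport. So $\Phi=L+H_0$, where $H_0=-\mathbb E\log w_o(X_o)$.

At a fixed point, the posterior of $a_{oj}$ is a marginal of the belief at $o$. Strict concavity of entropy then gives:

(A2) *If $\pi\preceq\rho$ are fixed points with the same $S$, then their beliefs coincide under the degrading coupling, and they have the same Φ.*

The laws of unimodular trees marked by $(\theta,\pi)$ form a compact set. The fixed point conditions are closed, and $S$ and Φ are continuous. Thus all maxima below are attained.

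**Lemma 1.** *If $\pi\preceq\mathcal T\pi$ or $\pi\succeq\mathcal T\pi$, then $\mathcal T^k\pi$ converges monotonically to a fixed point ρ with $\Phi(\theta,\rho)\ge\Phi(\theta,\pi)$.*

*Proof.* Convergence follows from monotonicity and compactness. Let $\mathcal H(\alpha,\beta)$ be the entropy of an edge label given messages with laws $\alpha,\beta$ from its two sides. It is bilinear.

For $\alpha\succeq\alpha'$ and $\beta\succeq\beta'$, the quantity $\mathcal H(\alpha-\alpha',\beta-\beta')$ is the mutual information of the two finer messages given the two degraded ones. This holds because the two sides are independent given the label. It is therefore nonnegative.

Put $\pi_s=(1-s)\pi+s\mathcal T\pi$. By the chain rule, the entropy in $S$ depends on $\pi_{j\to o}$ only through $\mathcal H((\mathcal T\pi)_{o\to j},\pi_{j\to o})$. Mass transport gives

$$\frac d{ds}\Phi(\theta,\pi_s)=\mathbb E\sum_{j\in\partial o}\mathcal H\big((\mathcal T\pi_s-\pi_s)_{o\to j},(\mathcal T\pi-\pi)_{j\to o}\big).$$

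In the increasing case $\mathcal T\pi_s\succeq\mathcal T\pi\succeq\pi_s$, and in the decreasing case both relations are reversed. Either way the derivative is nonnegative. Iterating proves the claim. ∎

Let $\pi^{\rm full}$ be the message law that reveals the label. The cavity map of $\theta^\varepsilon$ is $(1-\varepsilon)\mathcal T+\varepsilon\pi^{\rm full}$, and $S(\theta^\varepsilon,\pi)=(1-\varepsilon)S(\theta,\pi)$. Let $h(\varepsilon)$ be the maximum of $\Phi(\theta^\varepsilon,\cdot)$ over the fixed points of $\theta^\varepsilon$.

If π is a maximizer at ε, then Lemma 1 applies to π for every $\theta^t$. It gives

$$h(t)\ge h(\varepsilon)-(t-\varepsilon)S(\theta,\pi).$$

So $h$ is convex and Lipschitz. Where it is differentiable, every maximizer satisfies

$$S(\theta^\varepsilon,\pi)=S^\star:=-(1-\varepsilon)h'(\varepsilon).\tag{A3}$$

## Appendix B: Exceptional graphs

A *labeling* ξ assigns random variables to nodes and edges, with $\xi_{ij}$ a function of $\xi_i$ and also a function of $\xi_j$. It is *decorrelated* if

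$$\sum_{e,e'}\|{\rm law}(\xi_e,\xi_{e'})-{\rm law}(\xi_e)\otimes{\rm law}(\xi_{e'})\|_1\le N^2/\log N .$$

**Lemma 2.** *Fix $\delta>0$ and a bound on the alphabet size. The graphs that admit a decorrelated labeling with*

$$H(\xi)>\sum_iH(\xi_i)-\sum_eH(\xi_e)+\delta N$$

*form a negligible family.*

*Proof.* Append to each node label the list of its edge labels, and let $D$ bound the resulting alphabet. Consider configurations $z$ made of $k$ such labelings. Let $\hat p_V,\hat p_E$ be their empirical laws on nodes and edges, and put $F(G,z)=NH(\hat p_V)-|E|H(\hat p_E)$.

Given $\hat p_V$, there are at most $e^{NH(\hat p_V)}$ assignments of node labels. The graph is then a label-preserving matching of half-edges, and there are at most $(2|E|)^{|E|}e^{-|E|H(\hat p_E)}$ of these. Hence

$$\sum_{G,z}N^{-|E(G)|}e^{-F(G,z)}\le \Delta^{\Delta N}e^{o(N)}.$$

For a graph in the family, let $z$ consist of $k$ independent copies of ξ. The label of a uniform node depends on the identity of that node only through the empirical type of its $k$ entries. Concavity therefore gives

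$$\mathbb E\,NH(\hat p_V)\le k\sum_iH(\xi_i)+DN\log(k+1).$$

Decorrelation makes the edge counts concentrate, so $\mathbb E\,|E|H(\hat p_E)\ge k\sum_eH(\xi_e)-o(N)$. By the Gibbs inequality,

$$\log\sum_ze^{-F}\ge kH(\xi)-\mathbb EF\ge(k\delta-D\log(k+1)-o(1))N .$$

Since $k$ is arbitrary, the family is negligible. ∎

**Lemma 3** (pinning). *Let $O$ and Ξ be jointly distributed with $X$, and let $P_\delta$ reveal each $X_i$ independently with probability δ. Then*

$$\sum_iH(X_i\mid O,P_\delta)\le\sum_iH(X_i\mid O,\Xi)+H(\Xi\mid O)/\delta .$$

*Proof.* The derivative of $H(\Xi\mid O,P_t)$ in $t$ is $-(1-t)^{-1}\sum_iI(X_i;\Xi\mid O,P_t)$. So this sum is at most $H(\Xi\mid O)/\delta$ for some $t\le\delta$. The claim follows because conditioning reduces entropy. ∎

Given node sets $U$ and $R$, the *reduced system* is obtained by deleting $U$. Ports that led to $U$ stay *open* and receive independent uniform signals, as if $U$ were blank. The data $O$ are the remaining observations and the states $X_i$ for $i\in R\setminus U$. The system is *stable* if

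$$\sum_{i\notin U}I(X_i;\Xi\mid O)\le N^{19/20}\quad\text{for every }\Xi\text{ with }H(\Xi)\le N^{2/3}.$$

For an open port $p$, let $m_p$ be the posterior of its label $a_p$. The *defect* of a tuple of open ports is the sum of two terms. The first is the expected $\ell^1$ distance between the joint posterior of their labels and $\bigotimes m_p$. The second is the Wasserstein distance between the joint law of the $m_p$ and the product of their laws.

**Lemma 4.** *For fixed $r$, the defects of all $r$-tuples sum to $o(N^r)$, uniformly over stable systems.*

*Proof.* For the first term, use stability with $\Xi=(a_{p_1},\dots,a_{p_{l-1}})$ for $l\le r$, the chain rule and Pinsker's inequality.

For the second, fix a Lipschitz function $\varphi$ and put $f_p=\varphi(m_p)-\mathbb E\varphi(m_p)$. We claim that $F=N^{-1}\sum_pc_pf_p\to0$ in probability, uniformly over $|c_p|\le1$. Otherwise, after a change of sign, the event $\mathcal A=\{F>c\}$ has probability at least some fixed $c>0$ along a sequence of stable systems.

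Marton's inequality [18] states that a product measure on $n$ coordinates can be coupled with its conditioning on $\mathcal A$ at expected Hamming distance at most $\sqrt{n\log(1/\mathbb P(\mathcal A))/2}$. Apply it to the rules and the open inputs. This couples $X$ with a conditioned copy $X'$ that differs from it at $O(\sqrt N)$ nodes on average. Let Ξ list these nodes with both of their states. Then $H(\Xi)=O(\sqrt N\log N)$.

The pairs $(O,\Xi)$ and $(O',\Xi)$ determine each other. At nodes outside the list they give the same posterior. By stability, this posterior is within $o(1)$ of $m_p(O)$ on average over $p$. It is also within $o(1)$ of $m_p(O')$. To see this, note that $\mathcal A$ is determined by the data, extend Ξ by a dummy value outside $\mathcal A$, and use stability at the cost of a factor $1/c$. Thus $\mathbb E|F(O)-F(O')|\to0$, which contradicts $\mathbb EF(O)=0$ and $F(O')>c$.

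Now take test functions $\varphi_1,\dots,\varphi_r$ and an independent copy $\tilde O$ of the data. Then

$$N^{-r}\sum_{p_1,\dots,p_r}\Big(\mathbb E\prod_lf^l_{p_l}\Big)^2=\mathbb E\prod_l\Big(N^{-1}\sum_pf_p^l(O)f_p^l(\tilde O)\Big)\to0$$

by the claim, applied conditionally on $\tilde O$. The same holds for sub-tuples. Products of test functions determine weak convergence, so the second term is $o(1)$ on average. ∎

For a node or an edge $K\subset U$, the defect of $K$ is that of the tuple of open ports attached to $K$.

**Lemma 5.** *Fix $\delta>0$ and a finite set of rule laws. Call a graph bad if, for some port orders, rule laws from this set and sets $U,R$, the reduced system is stable and more than $\delta N$ of the nodes and edges $K\subset U$ have defect above δ. The bad graphs form a negligible family.*

*Proof.* A bad graph contains at least $\delta N/C$ disjoint such sets $K$. All graphs together have weight at most $(1+1/N)^{N^2/2}\le e^{N/2}$. Hence the choices of $U$, $R$, the rule laws, the ports, the induced graphs on $U$ and on its complement, and the disjoint sets $K$ have total weight $e^{O(N)}$.

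These choices determine the reduced system. It remains to attach the outgoing ports of $U$ to the open ports. Each attachment has at most $\Delta N$ choices and weight $1/N$. By Lemma 4, a selected $K$ with $r$ such ports has only $o(N^r)$ choices. The total weight is therefore at most $e^{O(N)}\,o(1)^{\delta N/C}$. ∎

Graphs with $k=\lceil\delta N\rceil$ disjoint cycles of length at most $\ell$ have weight at most $e^{N/2}\ell^k/k!$, so they are negligible too.

These three constructions give countably many negligible families, as δ, ℓ, $T$, the alphabets and the finite sets of rational rule laws vary. The exceptional family is the union of the first $j(N)$ of them, where $j(N)\to\infty$ slowly enough that the union is negligible. Local limits of non-exceptional graphs are then trees.

## Appendix C: Upper bound

**Proposition 6.** *Under the hypotheses of Theorem 1, $\limsup H(X\mid Y)/N\le h(0)$.*

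*Proof.* Fix $\eta>0$. Move each $\theta_i$ by at most η to a point of a finite rational net. Make blank a random set $U$ that contains each node independently with probability η. Under a coupling, each $X_i$ changes with probability at most $C\eta$. So $H(X\mid Y)/N$ changes by an amount that vanishes with η.

Let $R$ be the union of $l$ independent random sets of density $N^{-1/4}$, where $l$ is uniform in $\{0,\dots,\lfloor N^{1/8}\rfloor\}$. Revealing the states in $R\setminus U$ changes the entropy by $o(N)$. By telescoping, one further such set lowers $\sum_{i\notin U}H(X_i\mid O)$ by at most $CN^{7/8}$ on average. Lemma 3, with $\delta=N^{-1/4}$, then shows that the reduced system is stable with probability $1-o(1)$.

For a node or edge $K$, the set $U\cup K$ has the law of $U$ conditioned on $K\subset U$, an event of probability at least $\eta^2$. By Lemma 5, the defect of $K$ in the system reduced by $U\cup K$ tends to zero, on average over $K$, $U$ and $R$.

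Given $U$ and $R$, let $\pi_{k\to i}$ be the law of the posterior of $a_{ki}$ when $i$ is also made blank. Take an edge $K=\{i,j\}$ that avoids $R$ and lies in no triangle. Let $m_p$ be the posteriors on the edges leaving $K$ when $U\cup K$ is blank, and let $\pi'_p$ be their laws. Edges from $K$ to $U$ carry independent uniform labels.

Now restore the rule of $i$. By (1), the joint law of $O$, $x_i$ and the labels $a_{\partial K}$ leaving $K$ becomes

$$q^{|\partial i|-2}\,w_i(x_i)\,\mathbb P(O)\,\mathbb P(a_{\partial K}\mid O),$$

where the last two factors refer to the system with $U\cup K$ blank. Up to an error that vanishes with the defect, we may replace $\mathbb P(a_{\partial K}\mid O)$ by $\prod m_p(a_p)$ and treat the $m_p$ as independent. The laws of posteriors are continuous under these replacements, because $v\mapsto|v|\varphi(v/|v|)$ is Lipschitz when $\varphi$ is.

Comparing with (3), we obtain

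$$\pi_{i\to j}\approx(\mathcal T\pi')_{i\to j},\qquad \pi_{l\to j}\approx\pi'_{l\to j}\quad(l\ne i).$$

Exchanging $i$ and $j$ gives $\pi_{k\to i}\approx\pi'_{k\to i}$ for $k\neq j$. Hence $\pi\approx\mathcal T\pi$ on average. The same computation with $K=\{i\}$ shows that the true posterior of $X_i$ has asymptotically the law of the belief built from independent π-messages.

Stability with $\Xi=a_e$ and Pinsker's inequality show that the posterior of $X$ is decorrelated with probability $1-o(1)$. Lemma 2 bounds its entropy by the sum of the node entropies, minus the sum of the edge entropies, plus $o(N)$.

Pass to a subsequential local limit that includes the marks π. There π is a fixed point of the perturbed network, and the bound per node converges to its Φ. Finally let $\eta\to0$ and use compactness. ∎

## Appendix D: Lower bound

A measurable function of the marked tree and $X$ can be approximated in probability by functions of a finite ball that are almost surely continuous in the marks. Apply better and better approximations on the finite networks, with radius at most $\log\log N$. This gives a *copy* of the function, whose local laws, jointly with $X$, converge to those on the tree. From now on $X$ includes the coins that select the sensors.

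**Proposition 7.** *Let non-exceptional networks, possibly with extra marks, converge locally. Let π be a fixed point that is a function of the marked limit tree, and let $\delta,\beta\in(0,1)$. There is a node set $J$, determined by the marked tree, with $\mathbb P(o\in J)\le\beta$ and the following properties. Let $\theta'$, with data $Y'$, be $\theta^\delta$ with every node of $J$ made a sensor.*

*(i) $\theta'$ has a fixed point $\rho\succeq\pi$ with $\Phi(\theta',\rho)\ge\Phi(\theta,\pi)-\delta S(\theta,\pi)-C\beta$.*

*(ii) The BP equations for $Y'$ have a solution $M$ with message laws ρ, in which $M_{i\to j}$ is a function of $X$ on the branch behind $i$.*

*(iii) There is a finite-valued process $Z$ such that $Z$ and $(Y',M)$ determine each other.*

*(iv) A copy $Z^N$ of $Z$, chosen to contain $Y^\delta$ exactly, satisfies $\liminf H(X\mid Z^N)/N\ge\Phi(\theta',\rho)$.*

*Proof of (i).* Let $m_{\min}$ be the least positive entry of a message $m$. For each directed edge $e$ and all small enough $c>0$, every set $A$ of labels satisfies

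$$\int_{{\rm supp}\,m=A}\min(1,c/m_{\min})\,d\pi_e\le\delta\int_{{\rm supp}\,m=A}m_{\min}\,d\pi_e.\tag{D1}$$

Let $J$ be the set of nodes with an outgoing edge that violates (D1). Choose $c$ so small that $\mathbb P(o\in J)\le\beta$.

Let $\mathcal T'$ be the cavity map of $\theta'$. Then $\mathcal T'\pi\succeq(1-\delta)\pi+\delta\pi^{\rm full}\succeq\pi$. By Lemma 1, $\rho^k=\mathcal T'^k\pi$ increases to a fixed point ρ with $\Phi(\theta',\rho)\ge\Phi(\theta',\pi)$. This gives (i).

*Proof of (ii).* Work on the branch behind $i$, with $j$ blank. The true law on this branch is absolutely continuous with respect to this one, and the two agree given $a_{ij}$. Put

$$Q(\alpha)=\int\|m\|_2^2\,d\alpha,\qquad e_k=Q(\rho_{i\to j})-Q(\rho^k_{i\to j})\to0 .$$

If one posterior is a conditional expectation of another, their squared $L^2$ distance is the difference of their values of $Q$.

Let $M^k$ be the BP output when independent ρ-messages enter at depth $k$. Degrade these to π-messages $W$, and call the new output $M^k(W)$. The two outputs have laws ρ and $\rho^k$, so their $L^2$ distance is $\sqrt{e_k}$.

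Let $W'$ be a copy of $W$, conditionally independent given $X$. Color the edges at depth $k$ independently and uniformly with $n\ge1/\delta$ colors, and change $W$ into $W'$ one color at a time. At each step, consider the experiment that reveals the true labels on the current color and keeps the other messages. Its channels are $(1-1/n)\pi+\pi^{\rm full}/n\preceq\rho$, so its output has a law dominated by ρ. The outputs before and after the step are conditional expectations of this output, each with law $\rho^k$. They are therefore within $2\sqrt{e_k}$ of each other. Adding up the steps,

$$\|M^k-\mathbb E[M^k\mid X]\|_{L^2}\le(2n+1)\sqrt{e_k}\to0.$$

Since $\mathcal T'\rho=\rho$, the sequence $\mathbb E[M^k\mid X]$ is a bounded martingale. Let $M_{i\to j}$ be its limit. It is a function of $X$ on the branch, and its joint law with $a_{ij}$ is that of a ρ-message. The BP equations pass to the limit, because the true configuration has positive weight almost surely. This proves (ii).

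By (A1), the messages $M$ entering a finite subtree Λ are independent ρ-messages given $X_\Lambda$. Let Λ exhaust the tree. We find that, given $(Y',M)$, the process $X$ has the BP beliefs as its marginals. It is also *Markov*: the two sides of an edge are independent given its label.

*Proof of (iii).* Let $\kappa(m)=(\lceil m(a)/c\rceil)_a$, which takes finitely many values and records the support of $m$. Put $Z_i=(y'_i,(\kappa(M_{k\to i}))_k)$, where $y_i'$ includes the sensor coin. Let $\tilde\rho_e$ be the message law of the quantized channel $\kappa(M_e)$. We claim that $\tilde\rho_e\succeq\pi_e$.

This is clear if $e$ starts in $J$. Otherwise $\rho_e=(1-\delta)\rho'+\delta\pi^{\rm full}$ with $\rho'=(\mathcal T\rho)_e\succeq\pi_e$. It suffices to compare integrals of continuous concave functions $\psi$ that vanish at the point masses. Such functions are nonnegative.

Couple $m\sim\pi_e$ and $m'\sim\rho'$ so that $\mathbb E[m'\mid m]=m$. Put $\bar m=\mathbb E[m'\mid\kappa(m')]$ and $\tilde m=\mathbb E[\bar m\mid m]$. Then $\tilde m$ is supported in $A={\rm supp}\,m$ and is within $c$ of $m$ in each entry. Let $s_A$ be the maximum of $\psi$ over messages supported in $A$. Concavity shows that $m\ge tm''$ entrywise implies $\psi(m)\ge t\psi(m'')$. Hence

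$$\psi(m)\ge s_Am_{\min},\qquad\psi(\tilde m)\le\psi(m)+s_A\min(1,c/m_{\min}).$$

By Jensen's inequality and (D1),

$$\int\psi\,d\tilde\rho_e=(1-\delta)\,\mathbb E\psi(\bar m)\le(1-\delta)\,\mathbb E\psi(\tilde m)\le(1-\delta^2)\int\psi\,d\pi_e,$$

which proves the claim.

Now run BP from the quantized messages at depth $k$. The output is a function of $Z$ and a conditional expectation of $M_{i\to j}$. Its law dominates $\rho^k$, so it converges to $M_{i\to j}$. Thus $Z$ determines $M$.

*Proof of (iv).* For a labeling of the tree, put

$$\mathcal B(\xi)=\mathbb E\Big[H(\xi_o)-\tfrac12\sum_{j\in\partial o}H(\xi_{oj})\Big].$$

Let $Z^{[r]}$ give each node the values of $Z$ within distance $r$ of it. Let it give each edge the values within distance $r-1$ of an endpoint. Define $X^{[s]}$ in the same way for $s\ge1$. We use two facts.

First, suppose that $X$ is Markov given a σ-algebra $\mathcal G$. Then

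$$\mathcal B(X^{[s]}\mid\mathcal G)=\mathbb E\Big[H(X_o\mid\mathcal G)-\tfrac12\sum_jH(a_{oj}\mid\mathcal G)\Big],$$

because the entropies of the branches cancel by mass transport. For trivial $\mathcal G$ this equals $H_0(\theta^\delta)$, by (A1). For $\mathcal G=\sigma(Z)$ it equals $\Phi(\theta',\rho)$, by (ii) and (iii).

Second, $\mathcal B(X^{[s]},Z^{[r]})$ is nonincreasing in $r$. To see this, write $\xi=(X^{[s]},Z^{[r]})$ and $v_i=Z^{[r]}_i$. In passing to $r+1$, the entropy at $i$ grows by at most $\sum_jH(v_j\mid\xi_{ij},v_i)$. The entropy at the edge $ij$ grows by

$$H(v_i,v_j\mid\xi_{ij})\ge H(v_j\mid\xi_{ij},v_i)+H(v_i\mid\xi_{ij},v_j).$$

Mass transport gives the monotonicity.

The two facts and martingale convergence yield

$$\lim_r\mathcal B(Z^{[r]})+\Phi(\theta',\rho)=\lim_r\mathcal B(X^{[s]},Z^{[r]})\le H_0(\theta^\delta)+\mathbb E\,H(Z_o\mid X_o^{[s]}).$$

The last term vanishes as $s\to\infty$, because $Z$ is a function of $X$.

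The copy $Z^N$ has dependence range $o(\log N)$, so its radius-$r$ labeling is decorrelated. Lemma 2 gives $\limsup H(Z^N)/N\le\mathcal B(Z^{[r]})$ for every $r$. Also $H(X)/N\to H_0(\theta^\delta)$, by (1). Since $H(X\mid Z^N)=H(X)-H(Z^N)$, this proves (iv). ∎

## Appendix E: Locality

Fix $\varepsilon\in(0,1)$ at which $h$ is differentiable. In this appendix a *maximizer* is a maximizing fixed point of $\theta^\varepsilon$. Put $H_N(t)=H(X\mid Y^t)/N$. Differentiating in the sensor probability gives

$$\frac1N\sum_iH(X_i\mid Y^t)=-(1-t)H_N'(t).\tag{E1}$$

Here $-H_N'(t)$ is the average entropy of $X_i$ given $Y$ and the sensors at the other nodes. It is bounded and decreases with $t$. So $H_N$ is convex and uniformly Lipschitz.

**Lemma 8.** *Let non-exceptional networks converge locally, with marks that determine maximizers $\pi^1,\pi^2$. Apply Proposition 7 to $\theta^\varepsilon$ and each $\pi^l$, with common sensor coins and $\beta=\delta^2$. Then, as $\delta\to0$,*

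$$\mathbb E\,H(X_o\mid Z^1,Z^2)\ge\liminf_N\frac1N\sum_iH(X_i\mid Z^{1,N},Z^{2,N})\ge S^\star-o(1).$$

*Proof.* The first inequality follows by conditioning only on finite balls.

Adding sensors with probability δ to $\theta^\varepsilon$ gives $\theta^t$, where $t=\varepsilon+(1-\varepsilon)\delta$. Propositions 6 and 7, with $\beta\to0$, and (A3) give for every $t\in(\varepsilon,1)$

$$h(\varepsilon)+(t-\varepsilon)h'(\varepsilon)\le\liminf H_N(t)\le\limsup H_N(t)\le h(t).$$

The two ends differ by $o(t-\varepsilon)$. Put $t'=t+(1-t)\delta$. Convexity and (E1) then imply

$$\liminf_N\frac1N\sum_iH(X_i\mid Y^{t'})\ge S^\star-o(1).$$

Moreover $H(Z^{l,N}\mid Y^t)=H(X\mid Y^t)-H(X\mid Z^{l,N})$. By the same bounds and Proposition 7(iv), this is at most $o(\delta)N$ for large $N$. Lemma 3 with $O=Y^t$ and $\Xi=(Z^{1,N},Z^{2,N})$ finishes the proof. ∎

**Lemma 9.** *Any two jointly unimodular maximizers are dominated by a common maximizer.*

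*Proof.* Every unimodular marked tree is a local limit of finite marked graphs [19]. We may take these to be networks of degree at most Δ, after modifying a vanishing fraction of their nodes.

A uniform random $k$-lift of a fixed graph with $n$ nodes equals any given $G$ with probability at most $(en/N)^{|E(G)|}$, where $N=kn$. So for large $k$ some lift is non-exceptional. Lifting preserves the balls that are trees. A diagonal choice therefore gives non-exceptional networks converging to the tree marked by $\pi^1,\pi^2$, and Lemma 8 applies.

Let $\theta''$ have all the sensors used in the two constructions. Let $\mathcal G_{i\to j}$ be generated by its data on the branch behind $i$, and by the messages $M^1,M^2$ in that branch that point toward $j$. By Proposition 7(ii), $\mathcal G_{i\to j}$ depends only on $X$ on that branch. It is generated by the data at $i$ together with the $\mathcal G_{k\to i}$, $k\ne j$.

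By (A1), the laws of $\mathbb P(a_{ij}\mid\mathcal G_{i\to j})$, with $j$ blank, thus form a fixed point ρ of $\theta''$. It dominates $\pi^1$ and $\pi^2$. All the $\mathcal G_{i\to j}$ are determined by $(Z^1,Z^2)$, so Lemma 8 gives $S(\theta'',\rho)\ge S^\star-o(1)$.

Let $\delta\to0$ along a subsequence. The limit is a fixed point of $\theta^\varepsilon$ that dominates $\pi^1$ and $\pi^2$ and has $S\ge S^\star$. Domination and (A3) force $S=S^\star$. By (A2), it is a maximizer. ∎

**The greatest maximizer.** Among the maximizers, choose $\pi^\star$ with the largest value of $\mathbb E\sum_jQ(\pi_{o\to j})$. Couple it with any maximizer π, independently given the tree. This coupling is unimodular, since the conditional law of unimodular marks does not depend on the root.

Since $Q$ is strictly increasing for ⪯, the common upper bound from Lemma 9 must equal $\pi^\star$. Hence $\pi\preceq\pi^\star$. Taking for π a conditionally independent copy of $\pi^\star$, we find by symmetry that the two copies are equal. So $\pi^\star$ is a function of the tree.

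**Proof of Theorem 1.** Proposition 7 now applies to $\pi^\star$ on every non-exceptional sequence with the given limit. Letting $\delta,\beta\to0$ and using Proposition 6, we get $H_N(\varepsilon)\to h(\varepsilon)$. Such ε are dense, so the uniform Lipschitz bound extends this to all of $[0,1]$. Therefore

$$\frac1N\mathbb E\log\mathbb P(Y)=H_N(0)-\frac{H(X)}N\longrightarrow h(0)-H_0=\max L .$$

Resampling one rule changes $Y$ only in a ball Λ of bounded size. It changes $\log\mathbb P(Y)$ by the difference of two variables, each distributed as $\log\mathbb P(Y_\Lambda\mid Y_{\Lambda^c})$. These have bounded second moments. The Efron–Stein inequality gives ${\rm Var}\log\mathbb P(Y)\le CN$. ∎

For a regular tree with a common symmetric rule law, take two independent random port orders. The two resulting greatest maximizers dominate each other. So $\pi^\star$ does not depend on the order, and it is the same law on every edge. Letting $\varepsilon\to0$ along a subsequence proves the remark after Theorem 1.

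**Proof of Theorem 2.** We exclude the countably many ε at which $h$ is not differentiable. Convexity, (E1) and $H_N\to h$ give

$$\frac1N\sum_iH(X_i\mid Y^\varepsilon)\to S^\star .$$

Apply Lemma 8 with $\pi^1=\pi^2=\pi^\star$, and let $\theta',\rho,M,Z$ be the objects of Proposition 7. Then $S^\star-o(1)\le\mathbb E\,H(X_o\mid Z)=S(\theta',\rho)\le S^\star$.

Both $b_i$ and the posterior of $X_i$ given $Z^N$ in a large ball are conditional expectations of $\mathbb P(X_i\mid Z^N)$. The average entropies of all three are within $o(1)$ of $S^\star$, as $N\to\infty$, then the radius grows, and then $\delta\to0$. By Pinsker's inequality the three are close in $\ell^1$ on average.

The local posterior is in turn close to the belief of a finite-radius copy of $M$. That belief is close to the $\pi^\star$-belief under the degrading coupling, again because their entropies nearly agree. This proves (a).

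The messages $M$ solve the BP equations for $Y^\varepsilon$, except at a fraction $O(\delta)$ of the nodes. Fixing a favorable value of the auxiliary sensor coins proves (b).

For (c), the point mass at ν is the least message law. Its iterates therefore increase to the least fixed point $\pi^-$. Where the relevant ball is a tree, $b_i^k$ is the exact posterior given the data within distance $k$, and so it is a conditional expectation of $b_i$. Hence BP is asymptotically exact if and only if $S(\theta^\varepsilon,\pi^-)=S^\star$. By (A2) and (A3), this holds if and only if $\pi^-$ is a maximizer. ∎

## Appendix F: Failure of the iteration

**Proof of Theorem 3.** Let $s\le s_0=1.2(\log d)/d$, and note that $d\gamma\to\log2$. On the tree, take an untested node $v$. Let $m_v$ be its posterior probability of being a seed, given the tests in its branch up to some depth. Put

$$u=\mathbb E[m_v\mid v\text{ is a seed}]=\mathbb E\,m_v^2/\gamma .$$

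We show by induction on the depth that $u\le d^{-0.01}$. At depth zero $u=\gamma$.

Suppose that $v$ is a seed. Each tested child multiplies its odds by at most $1/(1-e^{-V})$, where $V$ is the sum of $m_l$ over the untested children $l$ of that child. The terms of $V$ are independent and nonnegative. Their sum has mean $\log2-o(1)$, and their second moments sum to at most $d^{-0.01}$ by the induction hypothesis. The lower tail bound for nonnegative sums shows that the factor is at most $2.01$, except with probability $\exp(-cd^{0.01})$.

Let $n$ be the binomial number of tested children of $v$. Using $\min(1,x)\le x^{1/5}$ and $1.2(2.01^{1/5}-1)<0.18$, we get

$$u\le\mathbb E(2\gamma\cdot2.01^n)^{1/5}+de^{-cd^{0.01}}\le2d^{-0.02}+de^{-cd^{0.01}}\le d^{-0.01}$$

for large $d$. This closes the induction.

Now take an untested root and condition on its not being a seed. With probability $1-o(1)$, none of its tested neighbors is a seed. Over its untested neighbors, $\sum m_l\to\log2$ and $\sum m_l^2\to0$ in probability as $d\to\infty$. Its posterior probability of being susceptible at time 1 therefore tends to $1/2$. So under the BP belief, the result of a new test has average entropy at least $\log2-o(1)$, uniformly in $s$ and in the depth.

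On a finite graph, consider the entropy per node of the test results given their locations. Its derivative in $s$ is the average entropy of a new test under the exact posterior. If BP were asymptotically exact for almost every $s\le s_0$, integration would give an entropy of at least

$$(1.2-o(1))(\log2)\frac{\log d}{d}$$

at $s_0$. But the results are functions of the seeds, whose entropy per node is only $(1+o(1))(\log2)(\log d)/d$. This is a contradiction for large $d$. ∎
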